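# PÓLYA TREES AND THE SMOOTHNESS OF RANDOM MEANS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let each urn at level $k$ of the dyadic Pólya tree start with weight $a_k$ on each color, and put $A=\sum a_k$. We determine the smoothness of the law of the mean of the resulting random distribution on $[0,1]$. If $A=\infty$, the density is infinitely differentiable but nowhere analytic in $(0,1)$. If $A<\infty$, its Hölder exponent is exactly $A$ on every subinterval avoiding a finite set, unless $a_k=2a_{k+1}$ for all large $k$. Within this family, only the Dirichlet processes give a density analytic throughout $(0,1)$. For the standard Dubins–Freedman distribution, the supremum of the $n$th derivative of the density over any subinterval is $2^{n^2/2+O(n)}$.

## 1. INTRODUCTION

Fix positive numbers $a_1,a_2,\dots$. To each binary word $\sigma$ of length $k-1$ attach an urn holding weight $a_k$ of color 0 and weight $a_k$ of color 1. A walker starts at the empty word. At each word it draws a color, adds unit weight of that color to the urn, and moves to the corresponding child. Its path is the dyadic expansion of a point of $[0,1]$. Successive walkers produce an exchangeable sequence, directed by a random probability measure $\nu$ called a Pólya tree; see Ferguson (1974), Mauldin, Sudderth and Williams (1992), and Lavine (1992).

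We shall use the following description of $\nu$. Let $W(\sigma)$ be the closed dyadic interval coded by $\sigma$, and let the variables $Y_\sigma\sim\operatorname{Beta}(a_{|\sigma|+1},a_{|\sigma|+1})$ be independent. The fraction $Y_\sigma$ of the mass of $W(\sigma)$ goes to its right half. The subtree at $\sigma$ then defines a random probability measure $\nu_\sigma$ whose expectation is uniform on $W(\sigma)$, and

$$\nu=\nu_\varnothing,\qquad \nu_\sigma=(1-Y_\sigma)\nu_{\sigma0}+Y_\sigma\nu_{\sigma1}.$$

Put $A=\sum a_k$. The expected sum of the squared atoms of $\nu$ is $\prod(a_k+1)/(2a_k+1)$, so $\nu$ is almost surely continuous exactly when $A=\infty$. It is a Dirichlet process exactly when $a_k=2a_{k+1}$ for every $k$. We call it *eventually Dirichlet* if this equality holds for all large $k$.

Mauldin and Williams (1990) identified the case $a_k\equiv1$ with a random distribution of Dubins and Freedman (1967), and found that its mean has variance $1/40$. Allaart (2003) gave a recursion for the higher moments. Theorem 3.3 of Leckey (2019), which builds on Fill and Janson (2000), implies that this mean has a $C^\infty$ density. For Dirichlet processes the entire law is known, by work of Cifarelli and Regazzini (1990). When $a_k=2^{-k}$, for instance, the density is

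$$\frac e\pi\,x^{-x}(1-x)^{-(1-x)}\sin\pi x$$

(Diaconis and Kemperman (1996)). Lijoi and Prünster (2009) survey the subject. Gaffi, Lijoi and Prünster (2025) treat the inverse problem of centering a Dirichlet or Pitman–Yor process so that its mean has a prescribed law.

One might hope to improve the calculation of Mauldin and Williams to a similar formula. Our first theorem shows that no analytic formula can hold, even on a short interval, for any continuous tree of our family. Recentering does not help. Call $g:(0,1)\to\mathbb R$ *admissible* if it is continuous, strictly increasing and integrable. Then $\int g\,d\nu$ is the mean of the tree centered at the distribution with quantile function $g$. If $A=\infty$, its density is analytic at no point of the range of $g$. In particular, no admissible centering makes the mean normal, gamma or beta.

Our second theorem concerns $A<\infty$ and locally bi-Lipschitz admissible $g$. Off a finite set, the density is of class $C^s$ for all $s<A$. Unless the tree is eventually Dirichlet, it is not of class $C^s$ for any $s>A$ on any interval in the range of $g$. We do not decide the borderline $s=A$. We then characterize the Dirichlet processes within our family and, for $a_k=\lambda k^p$ with $p\ge0$ and $g(x)=x$, find the growth rate of the derivatives on every interval. We know of no earlier upper limit on the local smoothness of these densities, even for $a_k\equiv1$. The classical model for the phenomenon is the nowhere analytic distribution function of Fabius (1966), which comes from a sum of independent uniform variables.

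The starting point is the familiar product rule for Stieltjes transforms of beta averages; for uniform weights see Van Assche (1987). We use it to pass local regularity up and down the tree. Along the vertical line through a division point, the transform is a multiple of a characteristic function. Excess smoothness would force the corresponding random variable to have moments that it does not have.

## 2. RESULTS

Throughout, $g$ is admissible, $D=g((0,1))$, and $X=\int g\,d\nu$. The Hölder classes $C^s$, $s>0$, are understood locally. Constants $C$ and nonnegative integers $d$ may change from line to line, but never depend on the order $n$ of a derivative or moment.

**Theorem 1.** *If $A=\infty$, then $X$ has a $C^\infty$ density on $\mathbb R$ which is real analytic at no point of $D$.*

We begin with some preparation that is valid for every value of $A$. Put $X_\sigma=\int g\,d\nu_\sigma$, and let $D_\sigma$ be the closure of $g(W(\sigma)\cap(0,1))$. Almost surely $X_\sigma$ is interior to $D_\sigma$, and

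$$X_\sigma=(1-Y_\sigma)X_{\sigma0}+Y_\sigma X_{\sigma1},\tag{1}$$

where the three variables on the right are independent.

For a real random variable $Z$, $s>0$ and $\operatorname{Im}z>0$, let $S_s(z)=E(z-Z)^{-s}$, with the principal branch. Then

$$|S_s(z)|\le(\operatorname{Im}z)^{-s},\qquad S_s^{(n)}=(-1)^n\frac{\Gamma(s+n)}{\Gamma(s)}S_{s+n},\tag{2}$$

and Euler's beta integral gives, for $t>s$,

$$S_s(z)=\frac{i^{t-s}\,\Gamma(t)}{\Gamma(s)\Gamma(t-s)}\int_0^\infty v^{t-s-1}S_t(z+iv)\,dv.\tag{3}$$

Write $S^\sigma_s$ for the transform of $X_\sigma$. If $Y\sim\operatorname{Beta}(a,a)$, the classical identity $E((1-Y)u+Yv)^{-2a}=u^{-a}v^{-a}$ holds for positive $u,v$, and by continuation for $u,v$ in the upper half-plane. Thus (1) gives

$$S^\sigma_{2a}=S^{\sigma0}_a\,S^{\sigma1}_a,\qquad a=a_{|\sigma|+1}.\tag{P}$$

We measure regularity in two ways. For $\gamma>0$, say that $Z$ has *order $\gamma$ at $x$* if, for some $s>\gamma$, we have $S_s(u+iy)=O(y^{\gamma-s})$ as $y\downarrow0$, uniformly for $u$ near $x$. Cauchy's estimates allow us to raise $s$ by any integer, and (3) allows us to lower it. Hence order $\gamma$ implies, for every $s>0$,

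$$S_s(u+iy)=\begin{cases}O(1),&s<\gamma,\\ O(\log(1/y)),&s=\gamma,\\ O(y^{\gamma-s}),&s>\gamma.\end{cases}\tag{4}$$

It also implies every smaller order.

Next let $w=(w_n)_{n\ge0}$ be nondecreasing, with $w_0\ge1$. Say that $Z$ is *$w$-smooth at $x$* if there are $C$, $d$ and a neighborhood of $x$ such that, for $u$ in that neighborhood,

$$|S_s(u+iy)|\le C^nw_{n+d}\qquad(y>0,\ n\ge1,\ 0<s\le n).$$

It suffices to have such a bound for $|S_{s_0}^{(n)}|/n!$, or equivalently for $|S_{s_0+n}|$, with a single $s_0>0$. Indeed, given $s\le n$, let $t$ be the least element of $s_0+\{1,2,\dots\}$ with $t\ge s+1$. Then $t-s\le s_0+2$. Splitting (3) at $v=1$ bounds $|S_s(z)|$ by a fixed polynomial in $n$ times $1+\sup_{v>0}|S_t(z+iv)|$. When $w\equiv1$ we say *1-smooth*.

**Lemma 2.** (i) *Let $\gamma>1$ be a noninteger. Then $Z$ has order $\gamma$ at $x$ if and only if its law has a $C^{\gamma-1}$ density near $x$.*

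(ii) *If the law has a density $f$ near $x$ with $|f^{(n)}|\le C^{n+1}n!\,w_n$ for all $n\ge0$, then $Z$ is $w$-smooth at $x$. It is 1-smooth at $x$ if and only if it has an analytic density near $x$.*

*Proof.* If $Z$ has order $\gamma$ and $m=\lfloor\gamma\rfloor$, then $S_1^{(m)}=O(y^{\gamma-m-1})$. By the Hardy–Littlewood argument (integrate along three sides of a square), $S_1^{(m-1)}$ is Hölder continuous with exponent $\gamma-m$ up to the real axis near $x$. The Stieltjes inversion formula $f(u)=-\pi^{-1}\operatorname{Im}S_1(u+i0)$ gives a $C^{\gamma-1}$ density. If $Z$ is 1-smooth, the Taylor series of $S_1$ at $x+iy$ converges in a disc whose radius does not depend on $y$. So $S_1$ continues across $x$, and $f$ is analytic there.

For the remaining assertions, estimate $S_{n+1}(z)$ at $z=u+iy$. Fix a small $\delta>0$. The mass outside $[u-\delta,u+\delta]$ contributes at most $\delta^{-n-1}$. Inside, subtract from $f$ a Taylor polynomial $q$ at $u$. The integral of $q(t)(z-t)^{-n-1}$ can be moved to the lower semicircle $|t-u|=\delta$, on which $|z-t|\ge\delta$.

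In (i), choose $q$ with remainder $O(|t-u|^{\gamma-1})$, and fix $n+1>\gamma$. The polynomial contributes $O(1)$ and the remainder $O(y^{\gamma-n-1})$. In (ii), take $q$ of degree $n$. The remainder is at most $C^{n+2}w_{n+1}|t-u|^{n+1}$, so both contributions are at most $C^nw_{n+1}$ after enlarging $C$. □

**Lemma 3.** *Let $\tau,\tau'$ be the children of $\sigma$, in either order, and let $a=a_{|\sigma|+1}$.*

(i) *Suppose $x\notin D_{\tau'}$. Then $X_\tau$ has order $\gamma$ at $x$ if and only if $X_\sigma$ has order $\gamma+a$ there. Also, $X_\tau$ is $w$-smooth at $x$ if and only if $X_\sigma$ is.*

(ii) *If both $X_\tau$ and $X_{\tau'}$ have order $\gamma>a$ at a point $x$, then $X_\sigma$ has order $\gamma+a$ at $x$.*

*Proof.* In (i), $S_a^{\tau'}$ continues analytically across $x$. Its modulus at $x$ is $E|x-X_{\tau'}|^{-a}>0$, because $D_{\tau'}$ lies on one side of $x$. On a small disc about $x$, the $j$th Taylor coefficients of this function and of its reciprocal are therefore at most $C^{j+1}$. Apply Leibniz's rule to (P) and to $S_a^\tau=S^\sigma_{2a}/S_a^{\tau'}$. For a fixed $n$ with $a+n>\gamma$, formula (4) gives the assertion about orders. Letting $n$ vary gives the assertion about $w$-smoothness, since (2) covers the points away from the real axis.

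In (ii), put $r=\gamma-a>0$ and differentiate (P) $n>r$ times. Both factors are bounded, so the two extreme terms are $O(y^{r-n})$. By (4), each other term is

$$O\big(y^{2r-n}+y^{r-n+1}\log(1/y)+\log^2(1/y)\big)=O(y^{r-n}).\qquad\square$$

In particular, let $x$ be interior to $D_\sigma$. Iterating (i) shows that, at $x$,

$$\begin{aligned}X_\sigma\text{ has order }\gamma&\iff X\text{ has order }\gamma+a_1+\dots+a_{|\sigma|},\\ X_\sigma\text{ is $w$-smooth}&\iff X\text{ is $w$-smooth}.\end{aligned}\tag{L}$$

We now examine a division point. Fix $\sigma$, put $a=a_{|\sigma|+1}$, and let $c=c_\sigma$ be the image under $g$ of the midpoint of $W(\sigma)$. These points are dense in $D$. The variables

$$V_0=c-X_{\sigma0},\qquad V_1=X_{\sigma1}-c$$

are positive and independent. By (P), for $y>0$,

$$\chi(y):=e^{i\pi a}S^\sigma_{2a}(c+iy)=E(V_0+iy)^{-a}\,E(V_1-iy)^{-a}.\tag{5}$$

Set $\psi_j(t)=t^{a-1}Ee^{-tV_j}/\Gamma(a)$ for $t>0$. For $q\ge0$,

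$$\int_0^\infty t^q\psi_j(t)\,dt=\frac{\Gamma(a+q)}{\Gamma(a)}EV_j^{-a-q}.\tag{6}$$

When $\kappa=EV_0^{-a}\,EV_1^{-a}$ is finite, take independent variables $T_0,T_1$ with densities proportional to $\psi_0,\psi_1$. The gamma integral turns (5) into

$$\chi(y)=\kappa\,Ee^{iyT},\qquad T=T_1-T_0.\tag{7}$$

To use (6) we need the lower tails of $V_0$ and $V_1$. We treat $V_1$; replacing $g(x)$ by $-g(1-x)$ gives the same conclusions for $V_0$. For $j\ge0$ put

$$\tau_j=\sigma10^j,\qquad U_j=X_{\tau_j}-c,\qquad b_j=a_{|\sigma|+2+j}.$$

Then $U_0=V_1$ and

$$U_j=(1-Y_{\tau_j})U_{j+1}+Y_{\tau_j}(X_{\tau_j1}-c).$$

Here $X_{\tau_j1}-c$ is bounded below by a positive constant. For small $\varepsilon$, the event $U_j\le\varepsilon$ thus forces the independent events $Y_{\tau_j}\le C_j\varepsilon$ and $U_{j+1}\le2\varepsilon$. It follows that, for each fixed $m$ and small $\varepsilon$,

$$\Pr(V_1\le\varepsilon)\le C_m\,\varepsilon^{b_0+\dots+b_{m-1}}\Pr(U_m\le2^m\varepsilon).\tag{8}$$

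In the other direction, for $m\ge1$,

$$V_1\le\operatorname{diam}D_{\tau_m}+\sum_{j<m}Y_{\tau_j}(X_{\tau_j1}-c).\tag{9}$$

The variables on the right are independent, and the diameter tends to zero. Hence $\Pr(V_1\le\varepsilon)>0$ for every $\varepsilon>0$.

**Lemma 4.** *Suppose $A=\infty$. Then $V_0$ and $V_1$ have finite negative moments of all orders. If $X$ is $w$-smooth at $c_\sigma$, there are $C$ and $d$ such that $EV_1^{-n}\le C^nw_{n+d}$ for all $n\ge1$.*

*Proof.* The first assertion follows from (8). So (7) holds, and $T_0,T_1$ have all moments. By (L), $X_\sigma$ is $w$-smooth at $c_\sigma$. For even $n\ge2$, Jensen's inequality and (2) give

$$E(T_1-ET_0)^n\le ET^n=\kappa^{-1}\lim_{y\downarrow0}|\chi^{(n)}(y)|\le C^nn!\,w_{n+d}.$$

Thus $ET_1^n\le C^nn!\,w_{n+d}$, and (6) yields $EV_1^{-a-n}\le C^nw_{n+d}$. Finally, $V_1^{-j}\le1+V_1^{-a-n}$ for $j=n-1,n$. □

*Proof of Theorem 1.* We obtain smoothness by successively improving the decay of characteristic functions, in the manner of Fill and Janson (2000). Let $\gamma_k$ be the supremum of the $\gamma\ge0$ such that $Ee^{i\xi X_\sigma}=O(|\xi|^{-\gamma})$ for all $\sigma$ of length $k-1$.

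The characteristic function of $\operatorname{Beta}(a,a)$ is $O(|\xi|^{-a})$. Conditioning (1) on the two children gives

$$|Ee^{i\xi X_\sigma}|\le C|\xi|^{-a_k}E(V_0+V_1)^{-a_k},$$

so $\gamma_k\ge a_k$. Now condition on $Y_\sigma$ instead. The larger weight in (1) is at least $1/2$, and the smaller has finite negative moments of all orders below $a_k$. Hence

$$\gamma_k\ge\gamma_{k+1}+\min(a_k,\gamma_{k+1}).$$

Use the first bound if $\gamma_{k+1}<a_k/2$, and the second otherwise. In both cases $\gamma_k\ge\gamma_{k+1}+a_k/2$. Therefore $\gamma_1=\infty$, and the density is $C^\infty$.

If it were analytic at a point of $D$, then $X$ would be 1-smooth at some $c_\sigma$. Lemma 4 would give $EV_1^{-n}\le C^n$ for all $n$, so that $V_1\ge1/C$ almost surely. This contradicts the conclusion drawn from (9). □

When $A$ is finite, it is the number of derivatives that the density has.

**Theorem 5.** *Suppose that $A<\infty$ and that the admissible function $g$ is locally bi-Lipschitz.*

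(a) *There is a finite set $F$ such that, on $D\setminus F$, the law of $X$ has a density of class $C^s$ for every $0<s<A$.*

(b) *If the tree is not eventually Dirichlet and $s>A$, there is no nonempty open subinterval of $D$ on which the law has a $C^s$ density.*

(c) *If the tree is eventually Dirichlet and $g$ is real analytic, the law has an analytic density on $D$ off a finite set.*

The proof needs the exact exponent of the lower tails, and for this we first bound the concentration of $X_\tau$.

**Lemma 6.** *Under the hypotheses of Theorem 5, let $0<\gamma<1$ and let $I\subset(0,1)$ be a compact interval. For all sufficiently long words $\tau$ with $W(\tau)\subset I$,*

$$\sup_x\Pr(|X_\tau-x|\le t)=O(t^\gamma).$$

*In particular, these $X_\tau$ have order $\gamma$ at every point.*

*Proof.* Let $L\ge1$ be a bi-Lipschitz constant for $g$ on $I$. Choose $m\ge1$ with

$$(4L+2)2^{1-m+(m+1)\gamma}\le\tfrac12.$$

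Write $X_\tau$ as a weighted average of the $2^m$ variables $X_{\tau'}$ lying $m$ levels below. The weights have mean $2^{-m}$ and are independent of these variables. Call a weight *dominant* if it is at least $1-2^{-m}/L$. Since $a_k\to0$, there is a $k_0$ such that, for $|\tau|\ge k_0$, the probability of having no dominant weight is at most $4^{-m}/2$.

Let $Q(t)$ be the supremum of $\Pr(|X_\tau-x|\le2^{-|\tau|}t)$ over all $x$ and all $\tau$ with $|\tau|\ge k_0$ and $W(\tau)\subset I$. Take $t\le2^{-m}$, and write $k=|\tau|$. If $\tau'$ has a dominant weight and $|X_\tau-x|\le2^{-k}t$, then $D_{\tau'}$ is within $2^{1-k-m}$ of $x$. At most $4L+2$ descendants are so placed, and each is dominant with probability at most $2^{1-m}$. If no weight is dominant, the largest is still at least $2^{-m}$.

In either case, condition on the weights and on all the $X_{\tau'}$ except one of largest weight. This gives

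$$Q(t)\le(4L+2)2^{1-m}Q(2^{m+1}t)+\tfrac12\,4^{-m}Q(4^mt).$$

The bound $Q(t)\le2^mt^\gamma$ is trivial for $t\ge2^{-m}$, and this inequality extends it inductively to all $t>0$. The last assertion follows because $E|u+iy-X_\tau|^{-1}=O(y^{\gamma-1})$ uniformly in $u$. □

We also record that, for $Y\sim\operatorname{Beta}(a,a)$ and $0<t\le1/2$,

$$\tfrac12t^a\le\Pr(Y\le t)\le\tfrac12(4t)^a.\tag{10}$$

The substitution $y=2tu$ in the beta integral, and comparison with $\Pr(Y\le1/2)=1/2$, give the upper bound for all $a$ and the lower bound for $a\ge1$. For $a<1$, use $(1-y)^{a-1}\ge1$ and $aB(a,a)=2\Gamma(1+a)^2/\Gamma(1+2a)\le2$.

If $g$ is locally Lipschitz, then $\operatorname{diam}D_{\tau_j}\le C2^{-j}$ for $j\ge1$. In (9), impose the independent conditions $Y_{\tau_j}\le2^{j-m}$, for $j<m$, and $X_{\tau_01}-c\le C$. Whatever the value of $A$, we obtain

$$\Pr\big(V_1\le C(m+1)2^{-m}\big)\ge2^{-1-m-\sum_{j<m}b_j(m-j)},\tag{11}$$

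with $C$ independent of $m$.

Now define

$$r_k=1-a_k+\sum_{j>k}a_j.$$

For $A<\infty$ we have $r_k\to1$ and $r_k-r_{k+1}=2a_{k+1}-a_k$. So the tree is eventually Dirichlet if and only if $r_k=1$ for all large $k$.

**Lemma 7.** *Under the hypotheses of Theorem 5, let $|\sigma|=k-1$, and suppose $r_k\in(0,1)\cup(1,2)$. Then $X_\sigma$ has no order greater than $2a_k+r_k$ at $c_\sigma$.*

*Proof.* Write $a=a_k$ and $r=r_k$, so that $1+\sum b_j=a+r$. Apply Lemma 6 to $U_m$ in (8), with $m$ large and $\gamma$ close to 1. Together with (11), this gives

$$\Pr(V_j\le\varepsilon)=\varepsilon^{a+r+o(1)},\qquad j=0,1.$$

Thus (7) holds. By (6) and independence, $E|T|^q$ is finite for $0<q<r$ and infinite for $q>r$.

Suppose $X_\sigma$ has order $2a+r'$ at $c_\sigma$, where we may assume $r<r'<\lceil r\rceil$. If $r<1$, then (4) gives $\chi'(y)=O(y^{r'-1})$. If $r>1$, it gives $\chi''(y)=O(y^{r'-2})$, while $E|T|<\infty$ implies $\operatorname{Re}\chi'(0+)=0$. In both cases, integration gives

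$$1-E\cos yT=O(y^{r'}).$$

For $r<q<r'$ it follows that

$$E|T|^q=C_q\int_0^\infty\frac{1-E\cos yT}{y^{1+q}}\,dy<\infty,$$

a contradiction. □

*Proof of Theorem 5.* (a) Choose $l$ with $a_k\le1/2$ for $k>l$, and put $F=\{g(j2^{-l}):0<j<2^l\}$. Fix $x\in D\setminus F$ and $\gamma\in(1/2,1)$. For large $k$, every $X_\tau$ with $|\tau|=k$ has order $\gamma$ at $x$. This follows from Lemma 6 if $x\in D_\tau$, and is trivial otherwise. Apply Lemma 3(ii) from level $k$ up to level $l$, and then apply (L). We find that $X$ has order $\gamma+a_1+\dots+a_k$ at $x$. This number can be arbitrarily close to $1+A$, so Lemma 2 proves (a).

(b) Suppose the law has a $C^s$ density on an interval $J\subset D$, with $s>A$. Choose $k$ large with $r_k\in(0,2)\setminus\{1\}$, and choose $\sigma$ of length $k-1$ with $c_\sigma\in J$. By Lemma 2, $X$ has order $1+A+\varepsilon$ at $c_\sigma$ for some $\varepsilon>0$. By (L), $X_\sigma$ has order

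$$1+\sum_{j\ge k}a_j+\varepsilon=2a_k+r_k+\varepsilon$$

there, contrary to Lemma 7.

(c) Suppose $a_k=2a_{k+1}$ for $k>l$. For $|\sigma|=l$, the measure $\nu_\sigma$ is a Dirichlet process with total parameter $\theta=2a_{l+1}$, centered at the uniform law on $W(\sigma)$. The identity of Cifarelli and Regazzini (1990) states that

$$S^\sigma_\theta(z)=\exp\Big(-\theta2^l\int_{W(\sigma)}\log(z-g(t))\,dt\Big).\tag{12}$$

Let $x$ be interior to $D_\sigma$. Since $g$ is analytic and $g'>0$, we may push the path of integration into the lower half-plane near $g^{-1}(x)$. This continues $S^\sigma_\theta$ across $x$. Hence $X_\sigma$, and by (L) also $X$, is 1-smooth at $x$. □

The exceptional set in (c) can be empty only in one case when $g$ is the identity.

**Theorem 8.** *Let $g(x)=x$, and let $(a_k)$ be any positive sequence. Then $X$ has a density analytic throughout $(0,1)$ if and only if $a_k=2a_{k+1}$ for every $k$.*

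*Proof.* Sufficiency is the preceding argument with $l=0$. Conversely, suppose the density is analytic. By Theorems 1 and 5(b), the tree is eventually Dirichlet. If it is not Dirichlet, let $k$ be the last index with $a_k\ne2a_{k+1}$. Put

$$a=a_k,\qquad\theta=2a_{k+1},\qquad r=r_k=1+\theta-a\ne1,$$

and take $|\sigma|=k-1$. By (L), $\chi$ extends smoothly to $[0,\infty)$.

Both $2^kV_0$ and $2^kV_1$ are distributed as the mean $V$ of a Dirichlet process whose parameter is $\theta$ times Lebesgue measure on $[0,1]$. Put $\Lambda_s(\zeta)=E(\zeta+V)^{-s}$ for $\zeta\notin(-\infty,0]$. By (12),

$$\Lambda_\theta(\zeta)=e^\theta\zeta^{\theta\zeta}(1+\zeta)^{-\theta(1+\zeta)}.$$

This function is bounded, continuous up to each side of the cut, and $O(|\zeta|^{-\theta})$ at infinity. Cauchy's formula gives $\Lambda_\theta(\zeta)=\int_0^\infty q(x)(\zeta+x)^{-1}dx$, where $q$ is bounded and

$$q(x)=-\pi^{-1}\operatorname{Im}\Lambda_\theta(-x+i0)=\theta e^\theta x\,\big(1-\theta x\log x+O(x)\big)\quad(x\downarrow0).$$

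By uniqueness of Laplace transforms,

$$\frac{t^{\theta-1}Ee^{-tV}}{\Gamma(\theta)}=\int_0^\infty e^{-tx}q(x)\,dx=\frac{\theta e^\theta}{t^2}\Big(1+2\theta\frac{\log t}t+O(1/t)\Big).$$

Consequently $\psi=\psi_0=\psi_1$ satisfies, with positive constants $C$ and $b$,

$$\psi(t)=Ct^{-1-r}\Big(1+b\frac{\log t}t+O(1/t)\Big)\quad(t\to\infty).\tag{13}$$

By (5), $\chi(y)=4^{ka}|\Lambda_a(2^kiy)|^2$, so $\Lambda_a$ is bounded on the punctured imaginary axis. Also $|\Lambda_a(\zeta)|\le|\zeta|^{-a}$ in the right half-plane. The Phragmén–Lindelöf theorem, applied in the variable $1/\zeta$, shows that $\Lambda_a$ is bounded there. Hence $EV^{-a}<\infty$, so $\psi$ is integrable and $r>0$. Lemma 7 now forces $r\ge2$.

In particular, $\int u\psi(u)\,du<\infty$. For large $t$, (13) gives, uniformly in $u\ge0$,

$$\psi(t+u)=Ct^{-1-r}\Big(1+b\frac{\log t}t+O\Big(\frac{1+u}t\Big)\Big).$$

The density $\rho(t)$ of $T$ is proportional to $\int_0^\infty\psi(u)\psi(t+u)\,du$ for $t>0$. It is therefore continuous there and has an expansion of the form (13), with the same $b>0$.

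On the other hand, $\chi$ is real and smooth on $[0,\infty)$, and $\chi^{(n)}(y)=O(y^{-2a-n})$ at infinity by (2). Fourier inversion gives the convergent improper integral

$$\rho(t)=\frac1{\pi\kappa}\int_0^\infty\chi(y)\cos ty\,dy,\qquad t>0.$$

Repeated integration by parts expands this, to every order, in integer powers of $1/t$. That is incompatible with the logarithm in (13). □

## 3. APPLICATION

From now on $g(x)=x$, $A=\infty$, and $f$ is the density of $X$. For a nonempty open interval $J\subset(0,1)$, put

$$M_n(J)=\sup_J|f^{(n)}|.$$

Lemma 4 gives a lower bound for these numbers. Choose $c_\sigma\in J$ and let $w_n=1+\max_{j\le n}M_j(J)/j!$. By Lemma 2, $X$ is $w$-smooth at $c_\sigma$.

The Taylor polynomial of $f$ of degree $n-1$ at any point of $J$ is bounded on $J$ by $M_0(J)+M_n(J)/n!$. By Bernstein's growth inequality for polynomials and Cauchy's estimates, its coefficients are at most $C^n$ times this bound. Hence $w_n\le C^n(1+M_n(J)/n!)$, and Lemma 4 yields

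$$1+\frac{M_n(J)}{n!}\ge C^{-n}EV_1^{-(n-d)}\qquad(n>d).\tag{14}$$

This bound is sharp on the logarithmic scale for the usual choices of parameters.

**Theorem 9.** *Let $a_k=\lambda k^p$, where $\lambda>0$ and $p\ge0$. For every nonempty open interval $J\subset(0,1)$,*

$$\log_2M_n(J)\sim\frac{p+1}{p+2}\Big(\frac{p+1}\lambda\Big)^{1/(p+1)}n^{(p+2)/(p+1)}.$$

*Proof.* Put $\beta=\lambda/((p+1)(p+2))$, so that $\sum_{i\le K}a_i(K-i)\sim\beta K^{p+2}$. The right side of the assertion equals

$$\max_{t>0}\,(nt-\beta t^{p+2}),\tag{15}$$

and the maximum is attained at $t=((p+1)n/\lambda)^{1/(p+1)}$. By (11),

$$\log_2EV_1^{-n}\ge n\big(m-\log_2(C(m+1))\big)-(\beta+o(1))m^{p+2}$$

as $m\to\infty$. Take $m$ to be the integer part of the maximizer. Then (14) proves the lower bound.

For the upper bound, let $\varphi_j$ be the characteristic function of the mean of the tree with parameters $a_{j+1},a_{j+2},\dots$, and put

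$$\Phi_k(U)=\sup\{|\varphi_j(\xi)|:0\le j\le k,\ |\xi|\ge U\}.$$

We first check that

$$\Phi_k\big(C(1+a_{k+1})\big)\le\tfrac12,\tag{16}$$

with $C$ independent of $k$. In any of these trees, the mean is an affine function of $Y_\varnothing$ with slope $X_1-X_0\ge Y_1/4$. By (10), the slope exceeds a fixed positive number with probability at least $3/4$. Moreover, for $a\in\{a_1,a_2,\dots\}$, the characteristic function of $\operatorname{Beta}(a,a)$ has modulus at most $1/4$ outside $[-C(1+a),C(1+a)]$. For $a\ge1$ this holds because the density is unimodal with maximum $O(\sqrt a)$. The Riemann–Lebesgue lemma covers the finitely many values $a<1$. This proves (16).

Next we show that, for integers $1\le N\le K$ and $k\ge0$,

$$\Phi_k(2^{K+N+2}U)\le\Phi_{k+K}(U)^N+2^{K+NKa_K-\sum_{i\le K}a_i(K-i)}.\tag{17}$$

In the tree belonging to $\varphi_j$, start at the root and pass $K$ times to the heavier child. Let $Z_i\le1/2$ be the share of the lighter child at step $i$. These shares are independent. Call step $i$ *large* if $Z_i>2^{i-K-2}$. By (10) and the monotonicity of $(a_k)$, it fails to be large with probability at most $2^{-a_i(K-i)}$. Summing over the possible sets of large steps bounds the probability of fewer than $N$ such steps by the last term of (17).

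The product of $1-Z_i$ over the steps that are not large is at least $1/2$. So, at each of the first $N$ large steps, the mass of the lighter child times the length of its interval is at least $2^{-K-N-2}$. Given the path and its shares, the subtrees leaving the path are independent and have their original laws. If there are at least $N$ large steps and $|\xi|\ge2^{K+N+2}U$, the conditional characteristic function therefore has $N$ factors bounded by $\Phi_{k+K}(U)$. This proves (17).

Fix $0<\delta<\beta/(2\lambda)$, put $q=\lceil p\rceil+2$, and let $L$ be a large integer. First take $K=\lceil\delta L\rceil$ and $N=\lceil\delta K\rceil$. By (16), $\Phi_{L+qK}(2^K)\le1/2$. Each application of (17) turns a bound $2^{-\eta L^m}$ into a bound $2^{-\eta'L^{\min(m+1,p+2)}}$, where $\eta,\eta'>0$ do not depend on $L$. After $q$ applications,

$$\Phi_L(2^{3q\delta L})\le2^{-\eta L^{p+2}}$$

for some $\eta>0$. Apply (17) once more, with $k=0$, $K=L$ and $N=\lceil\delta L\rceil$. This gives

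$$\Phi_0\big(2^{(1+4q\delta)L}\big)\le2^{-(\beta-\lambda\delta-o(1))L^{p+2}}.$$

Since $\delta$ is arbitrary,

$$\log_2|\varphi_0(\xi)|\le-(\beta-o(1))(\log_2|\xi|)^{p+2}.$$

Finally, $M_n(J)\le\int|\xi|^n|\varphi_0(\xi)|\,d\xi$. Substituting $|\xi|=2^t$ bounds $\log_2M_n(J)$ by $1+o(1)$ times (15). □

For the common choice $a_k=k^2$, this reads $\log_2M_n(J)\sim(3n)^{4/3}/4$. For the urns of Mauldin and Williams we can reduce the error term.

**Theorem 10.** *Let $a_k\equiv1$. For every nonempty open interval $J\subset(0,1)$ there is a $C$ such that, for all large $n$,*

$$C^{-n}2^{n^2/2}\le M_n(J)\le C^n2^{n^2/2}.$$

*Proof.* Write $S(z)=E(z-X)^{-1}$. The variables $X_0$ and $X_1$ are distributed as $X/2$ and $(1+X)/2$, so (P) becomes

$$S'(z)=-4S(2z)S(2z-1).\tag{18}$$

The function $S$ is bounded in the upper half-plane, since the characteristic function of $X$ is integrable. Define $h_n$ by

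$$\sup_{\operatorname{Im}z>0}|S^{(n)}(z)|=2^{n(n-1)/2}h_n.$$

Differentiating (18) and using $\binom nj\le2^{j(n-j)}$, we get

$$h_{n+1}\le4\sum_{j=0}^n\binom nj2^{-j(n-j)}h_jh_{n-j}\le4\sum_{j=0}^nh_jh_{n-j}.$$

Comparison with the Catalan recursion gives $h_n\le16^nh_0^{n+1}$. Stieltjes inversion now proves the upper bound.

For the lower bound put $m_n=EX^{-n-1}$. Each $V_1$ is distributed as a constant multiple of $X$, so these moments are finite by Lemma 4. Equation (18) extends to the negative real axis. Differentiate it $n$ times and let $z\uparrow0$ to obtain

$$(n+1)m_{n+1}=2^{n+2}\sum_{j=0}^nm_j\,E(1+X)^{-(n-j+1)}\ge2^{n+1}m_n.$$

Since $m_0\ge1$, we have $n!\,m_n\ge2^{n(n+1)/2}$. Substitution in (14) completes the proof. □

Expanding (18) in powers of $(z-\frac12)^{-1}$ shows that the variance $v$ of $X$ satisfies $3v=\frac1{16}+\frac v2$. This recovers the value $v=1/40$ of Mauldin and Williams.
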